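# Limits of Decoding-Free Gradient Coding with Block Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding protects distributed first-order methods from straggling servers. Block sampling can do so without a decoder: each server stores $\tau$ rescaled rows of an $N\times d$ data matrix, and the first $q$ responses are added. In this paper, we bound the number of responses that the best such scheme needs, on a worst-case matrix, to induce a $(1\pm\epsilon)$ $\ell_2$-subspace embedding with probability $0.99$. Blocks may overlap and carry arbitrary nonnegative weights. We assume that the responders are uniformly random, that at least half of the servers straggle, that $\tau\leqslant d$, and that $d$ is large and $\epsilon$ is small. We show that the answer is
$$\frac{d}{\tau\epsilon^2}\cdot\min\Big\{\log d,\ \frac{\log(ed/\tau)}{\epsilon^2}\Big\}$$
up to a constant factor when $d/\tau$ is at least a fixed positive power of $\log d$ or of $1/\epsilon$, and up to a factor $O((\log\log d)^3)$ otherwise. Thus the factor $\log d$ can be avoided, but only at a cost of about $\epsilon^{-4}$. Discarding duplicate responses restores a dependence of about $\epsilon^{-2}$.

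**Index Terms:** Coded Computing, Stragglers, Replication, Subspace Embeddings, Spectral Sparsification, Lower Bounds.

## I. Introduction

In this work we study the limits of a method that joins randomized numerical linear algebra with gradient coding (GC). Charalambides, Pilanci and Hero [1] partition a matrix $\mathbf A\in\mathbb R^{N\times d}$ into blocks of $\tau$ rows. They rescale the blocks and replicate them across servers according to their block leverage scores. The fastest $q$ servers then act as a random sample of blocks. Encoding is a scalar multiplication, and the central server only has to add what it receives.

Theorem 1 of [1] states that $q=\Theta\big(d\log d/(\tau\epsilon^2)\big)$ sampled blocks give a $(1\pm\epsilon)$ subspace embedding with constant probability. This count fails for some partitions (Remark 1), but it is attainable if we may choose the blocks. We ask how much further it can be lowered by optimizing the blocks, their weights and their replication numbers together.

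There is reason to expect an improvement. The logarithm in row sampling comes from collecting $d$ coupons, and rows on the same server arrive together. For $\mathbf A=\mathbf I_d$ there are only $\lceil d/\tau\rceil$ coupons, so $\log d$ becomes $\log(ed/\tau)$. We show that for general matrices this saving comes with an extra factor of $\epsilon^{-2}$.

Let $q^\star(d,\tau,\epsilon)$ be the number of responses needed by the best scheme on the worst matrix. As defined in Subsection II-B, schemes have nonnegative weights, uniformly random responders, at least half of the servers straggling, and success probability $0.99$. Put
$$L=\log(ed/\tau),\qquad \Lambda=\min\{\log(ed),\,L/\epsilon^2\},\qquad \lambda=1+\frac{\log(\Lambda/L)}{L}.$$

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0,d_0>0$ such that, for all integers $d\geqslant d_0$ and $1\leqslant\tau\leqslant d$ and all $0<\epsilon\leqslant\epsilon_0$,*
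$$\frac{c}{\lambda^3}\cdot\frac{d\,\Lambda}{\tau\epsilon^2}\ \leqslant\ q^\star(d,\tau,\epsilon)\ \leqslant\ C\cdot\frac{d\,\Lambda}{\tau\epsilon^2}.$$

Note that $1\leqslant\Lambda/L\leqslant\min\{\log(ed),\epsilon^{-2}\}$. If $d/\tau\geqslant\min\{\log(ed),\epsilon^{-2}\}^{\alpha}$ for a fixed $\alpha>0$, then $\lambda\leqslant1+1/\alpha$ and the bounds match up to a constant. In every case, $\lambda$ is both $O(\log\log d)$ and $O(\log(1/\epsilon))$.

Within this model and parameter range, we establish the following:

1. The count stated in [1] is optimal over all schemes when $\lambda=O(1)$ and $\epsilon^2\log d=O(L)$. It can be beaten when $\epsilon^2\log d\gg L$.
2. For fixed $d/\tau$ and $d$ large enough in terms of $\epsilon$, the optimal dependence on accuracy is $\epsilon^{-4}$, up to a factor $O(\log^3(1/\epsilon))$.
3. The extra cost requires both design choices of [1]. Either discarding duplicates or mixing rows can save a factor $\Omega(\epsilon^{-2})$ (Subsection III-F).
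4. For random regular bipartite graphs of moderate degree and sufficiently small blocks, the optimal count is determined up to a constant for almost every graph (Theorem 2).

Section II gives the model and the results we cite. Subsection III-A states the upper bounds, and Subsections III-B to III-D prove the lower bound. Subsections III-E and III-F treat graphs and decoding. Section IV lists what remains open.

### A. Related Work on Approximate GC

GC was introduced in [2], and [3] is a recent survey of its links to sketching. Approximate schemes with fixed decoding coefficients appear in [4]–[6], and fixed and optimal decoding are compared in [7]. Lower bounds in this literature, e.g., [4], [7], [8], measure how far the recovered coefficients are from the ideal ones, without reference to the data. Our schemes see $\mathbf A$ and may discard most of its rows. The rule of discarding duplicate responses is due to [9].

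### B. Related Work on Row and Block Sampling

Leverage score sampling uses $O(d\log d/\epsilon^2)$ rows [10], [11]. Deterministic selection uses $O(d/\epsilon^2)$ rows, which is optimal for large $d$ [12], [13]. This gives $q=\Omega(d/(\tau\epsilon^2))$ for every scheme. Stronger lower bounds are known for particular distributions, such as random spanning trees [14], [15], and for prescribed summands [16]. In those results the blocks are not open to design. Pavings were used to design blocks in [17], and our second upper bound follows that idea using [18]. Block-structured sketches that mix rows, such as [19], lie outside our model.

| Lower bound | Applies to | Order of $q$ |
|---|---|---|
| Sparsifier size [12], [13] | all schemes | $d/(\tau\epsilon^2)$ |
| Kyng and Song [15] | random spanning trees ($\tau\approx d$) | $\log d/\epsilon^2$ |
| Theorem 1 | all schemes with $\tau\leqslant d$ | $d\Lambda/(\lambda^3\tau\epsilon^2)$ |

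*Table I. Worst-case lower bounds, each within its own range of $\epsilon$.*

Two of our lemmas have close antecedents. Lemma 2 is a variant of the rigidity lemma of Carlson, Kolla, Srivastava and Trevisan [20]. Lemma 3 is a finite first-moment relative of the entropy inequalities of Backhausz and Szegedy [21], who showed that random regular graphs do not approximately cover small graphs. The new step is to show that any scheme with few responses produces a coloring of the kind that Lemma 3 forbids.

## II. Notation and Background

We write $\mathbb N_n=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. The $i^{th}$ entry of a vector $\mathbf w$ is $\mathbf w(i)$, and $\mathbf w$ is *$\tau$-sparse* if at most $\tau$ entries are nonzero. The unit balls of $\ell_1^q$ and $\ell_2^q$ are $B_1$ and $B_2$. The vector $\boldsymbol\sigma$ is uniform on $\{\pm1\}^q$.

The *median* of nonnegative numbers $x_1,\dots,x_b$ is their $\lceil b/2\rceil^{th}$ smallest. At least half of the numbers are at most the median, and at least half are at least the median. Hence, for every real $y$,
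$$(y-\mathrm{med})_+\leqslant\frac2b\sum_j(y-x_j)_+,\tag{1}$$
$$\mathrm{med}\leqslant\frac2b\sum_jx_j,\qquad \mathbb 1[\mathrm{med}>0]\leqslant\frac2b\sum_j\mathbb 1[x_j>0].\tag{2}$$

### A. Subspace Embedding

For $\mathbf w\in\mathbb R_{\geqslant0}^N$ let $\mathbf H(\mathbf w)=\mathbf A^\top\mathrm{diag}(\mathbf w)\mathbf A$, and let $\mathbf H=\mathbf A^\top\mathbf A$. We call $\mathbf w$ *$\epsilon$-accurate*, or just *accurate*, if
$$(1-\epsilon)\mathbf H\preceq\mathbf H(\mathbf w)\preceq(1+\epsilon)\mathbf H.$$
This says that $\mathrm{diag}(\mathbf w)^{1/2}$ is a $(1\pm\epsilon)$ $\ell_2$-subspace embedding. The property depends only on the column space of $\mathbf A$.

### B. Coded Computing Model

A *scheme of load $\tau$* is a list of nonnegative $\tau$-sparse vectors $\mathbf w_1,\dots,\mathbf w_m$. It may depend arbitrarily on $\mathbf A$, $\epsilon$ and $q$. Server $j$ stores the rows in the support of $\mathbf w_j$, scaled by $\sqrt{\mathbf w_j(i)}$, and returns $2\mathbf A^\top\mathrm{diag}(\mathbf w_j)(\mathbf A\mathbf x-\mathbf b)$.

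Servers are homogeneous, so the set $\mathcal I$ of the fastest $q$ is a uniformly random $q$-subset of $\mathbb N_m$. Adding their responses gives the weight vector $\mathbf w_{\mathcal I}=\sum_{j\in\mathcal I}\mathbf w_j$. The scheme *succeeds with $q$ responses* if
$$m\geqslant2q\qquad\text{and}\qquad\Pr[\mathbf w_{\mathcal I}\text{ is }\epsilon\text{-accurate}]\geqslant0.99 .$$
Let $q^\star(\mathbf A,\tau,\epsilon)$ be the least $q$ for which some scheme succeeds. Let $q^\star(d,\tau,\epsilon)$ be its supremum over full-rank matrices with $d$ columns and any number of rows.

The expansion networks of [1] correspond to taking each $\mathbf w_j$ to be a multiple of the indicator of one part of a partition. Some condition like $m\geqslant2q$ is needed, since $m=q$ allows deterministic selection.

For full-rank $\mathbf A$ and $\mathbf b\in\mathrm{im}(\mathbf A)$, accuracy is equivalent to $\|\mathbf H^{-1/2}(\hat g-g)\|_2\leqslant\epsilon\|\mathbf H^{-1/2}g\|_2$ for all $\mathbf x$, where $g$ is the gradient and $\hat g$ is its estimate. Our bounds concern this uniform guarantee. They do not bound the convergence rate of stochastic descent.

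**Lemma 1.** *Suppose that the sum of $q$ independent copies of a random nonnegative $\tau$-sparse vector is accurate with probability at least $0.99$. Then, for every $m\geqslant2q$, some scheme with $m$ servers succeeds with $q$ responses.*

*Proof.* Take $\mathbf w_1,\dots,\mathbf w_m$ to be independent copies. The success probability over $\mathcal I$ has expectation at least $0.99$, so some realization attains this value. ∎

### C. Cited Results

**Fact 1** (leverage score sampling [10], [11]). Let $\epsilon\in(0,1)$. Sample $s$ rows independently from the normalized leverage scores $\pi_i$, adding weight $1/(s\pi_i)$ each time row $i$ is drawn. The result is $\epsilon$-accurate with probability at least $1-2d\exp(-\epsilon^2s/(3d))$.

**Fact 2** ([12]). For $\epsilon\in(0,1)$, every matrix with $d$ columns has an $\epsilon$-accurate vector with $O(d/\epsilon^2)$ nonzero entries.

**Fact 3** ([18, Corollary 1.5]). Suppose $\sum_i\mathbf u_i\mathbf u_i^\top=\mathbf I_d$ and $\|\mathbf u_i\|_2^2\leqslant\delta$ for all $i$. For every positive integer $R$, the indices can be partitioned into $R$ parts $\mathcal K$, each satisfying $\|\sum_{i\in\mathcal K}\mathbf u_i\mathbf u_i^\top\|_2\leqslant(R^{-1/2}+\delta^{1/2})^2$.

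**Fact 4** (Kahane–Khintchine inequality [22]). For vectors $\mathbf x_t$ in a normed space, $Z=\|\sum_t\boldsymbol\sigma(t)\mathbf x_t\|$ satisfies $\mathbb E[Z^2]\leqslant2\,\mathbb E[Z]^2$.

**Fact 5** (Talagrand's Sudakov minoration [23, Theorem 4.15]). There is an absolute constant $C_0\geqslant1$ with the following property. If $\mathcal T\subset\mathbb R^q$ is finite and $\mathbb E\max_{\mathbf g\in\mathcal T}|\langle\boldsymbol\sigma,\mathbf g\rangle|\leqslant\Gamma$, then for every $a>0$ the set $\mathcal T$ is covered by at most $\exp\big((C_0\Gamma/a)^2\big)$ translates of $C_0\Gamma B_1+aB_2$.

Fact 5 also follows from the decomposition theorem of [24] and the Gaussian Sudakov inequality.

## III. Response Thresholds without Decoding

We first give two schemes, and then construct matrices on which no scheme does much better. The lower bound tracks certain entries of $\mathbf H(\mathbf w_{\mathcal I})$. If all of them concentrate after few responses, they fall into few classes whose members are supplied by nearly the same servers. The entries touched by one row must be supplied together, so the classes reveal information about the rows. For a random matrix, few classes cannot carry that much information.

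### A. Two Block Designs

**Remark 1.** The blocks have to be designed. Take $\mathbf A=\mathbf I_d\otimes\mathbf 1_{\tau\times1}$, partitioned into consecutive blocks. Each block has rank one, so an embedding needs at least $d$ blocks. For constant failure probability and $\tau\gg\log d/\epsilon^2$, this exceeds the count in [1, Theorem 1]. The tail bound stated in Appendix A of [1] has no factor $\tau$ in its exponent.

**Proposition 1.** *For $1\leqslant\tau\leqslant d$ and $\epsilon\in(0,1)$,*
$$q^\star(d,\tau,\epsilon)=O\Big(\frac{d\log(ed)}{\tau\epsilon^2}\Big)\qquad\text{and}\qquad q^\star(d,\tau,\epsilon)=O\Big(\frac{d\log(ed/\tau)}{\tau\epsilon^4}\Big).$$

The first design fills each server with independent leverage score samples. The second sparsifies $\mathbf A$, splits the result into blocks of small spectral norm, and replicates these uniformly. Appendix A contains the proof.

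### B. The Hard Matrices

Fix positive integers $r,k,D,n,\tau$ with $r$ even and $k^2\mid n$. Put $N=nD$ and $p=\tau/n$. Through Subsection III-D we assume
$$p\leqslant2^{-64},\qquad D\leqslant p^{-r/8},\qquad \epsilon k\leqslant10^{-4}/C_0,\qquad \epsilon^2kD\leqslant1/80.\tag{3}$$

Let $G_0$ be the disjoint union of $n/k^2$ copies of the complete bipartite graph $K_{k,k}$. It is $k$-regular, with $2n/k$ vertices and $n$ edges. Label its edges by $\mathbb N_n$, and let $\boldsymbol\chi_u$ be the row vector indicating the two endpoints of edge $u$.

Choose $h_1,\dots,h_r:\mathbb N_N\to\mathbb N_n$ independently and uniformly among the maps that take each value exactly $D$ times. Write $h(i)=(h_1(i),\dots,h_r(i))$. Define $\mathbf A\in\{0,1\}^{N\times 2rn/k}$ by its rows
$$\mathbf A_{(i)}=\big[\boldsymbol\chi_{h_1(i)}\ \cdots\ \boldsymbol\chi_{h_r(i)}\big].$$
The simplest case is $r=2$, $k=1$, where the rows correspond to the edges of a random regular bipartite multigraph.

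A *bin* is a pair $v=(l,u)\in\mathbb N_r\times\mathbb N_n$. The *layer* $V_l$ consists of the $n$ bins with first coordinate $l$. The weight of bin $v=(l,u)$ under $\mathbf w$ is
$$\mathbf w[v]=\sum_{i:\,h_l(i)=u}\mathbf w(i).$$

**Lemma 2.** *Every accurate $\mathbf w$ satisfies*
$$|\mathbf w[v]-D|\leqslant\epsilon kD\quad\text{for all bins }v.\tag{4}$$
*With probability at least $1-10Dk^2/n$ over $h$, every accurate $\mathbf w$ also satisfies $\mathbf w(i)\geqslant1/2$ for at least $0.8N$ rows.*

*Proof.* Let $\boldsymbol\Delta=\mathbf H(\mathbf w)-\mathbf H$, so that $\epsilon\mathbf H\pm\boldsymbol\Delta\succeq0$. Every diagonal entry of $\mathbf H$ equals $kD$. Testing on $\mathbf e_a\pm\mathbf e_b$ gives
$$4|\boldsymbol\Delta_{ab}|\leqslant2\epsilon(\mathbf H_{aa}+\mathbf H_{bb})=4\epsilon kD .$$
If $a,b$ are the endpoints of edge $u$ in the $l^{th}$ group of columns, then $\boldsymbol\Delta_{ab}=\mathbf w[(l,u)]-D$. This proves (4).

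Let $\mathbf H'$ and $\boldsymbol\Delta'$ be the principal submatrices indexed by the left vertices of $G_0$ in the first two groups. Each row of $\mathbf A$ has exactly two ones in these columns. Thus $\mathbf H'$ has trace $2N$ and all row sums equal to $2kD$, which gives $\|\mathbf H'\|_F^2\leqslant4kDN$. Since $\mathrm{tr}\big((\epsilon\mathbf H'-\boldsymbol\Delta')(\epsilon\mathbf H'+\boldsymbol\Delta')\big)\geqslant0$, we obtain
$$\|\boldsymbol\Delta'\|_F^2\leqslant4\epsilon^2kDN\leqslant N/20 .$$

Call a row *private* if no other row has its two ones in the same pair of these columns. A private row contributes $2(\mathbf w(i)-1)^2$ to $\|\boldsymbol\Delta'\|_F^2$. Hence at most $N/10$ private rows have weight below $1/2$.

Two given rows share their left vertex in a given group with probability $(kD-1)/(N-1)\leqslant k/n$. A row therefore fails to be private with probability at most $N(k/n)^2=Dk^2/n$. By Markov's inequality, with the stated probability at most $N/10$ rows are not private. ∎

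Call $\mathcal Q\subseteq\mathbb N_n^r$ an *$M$-pattern* if there are colorings $c_1,\dots,c_r:\mathbb N_n\to\mathbb N_M$ such that membership of $(u_1,\dots,u_r)$ in $\mathcal Q$ depends only on $(c_1(u_1),\dots,c_r(u_r))$. Its *density* is $|\mathcal Q|/n^r$. Set
$$M=\big\lfloor\min\{p^{-D/32},\,n^{1/r}\}\big\rfloor,\qquad \rho=16D(8p)^{r/2}.$$

**Lemma 3.** *With probability at least $1-2^{-rn}$ over $h$, every $M$-pattern of density at most $\rho$ contains $h(i)$ for fewer than $N/2$ rows $i$.*

*Proof.* By (3),
$$4e^r\rho=64D(8e^2p)^{r/2}\leqslant D(2^{12}p)^{r/2}\leqslant Dp^{r/4}\leqslant p^{r/8}.$$
Let $N'=\lceil N/2\rceil$. The probability that $h_l$ takes prescribed values on $N'$ given rows is at most
$$\frac{D^{N'}}{N(N-1)\cdots(N-N'+1)}\leqslant(e/n)^{N'},$$
because the factors in the denominator have geometric mean at least $(N!)^{1/N}\geqslant N/e$.

Fix $\mathcal Q$ of density at most $\rho$, and sum over the choices of $N'$ rows and of their values in $\mathcal Q$. The probability that at least $N/2$ rows land in $\mathcal Q$ is at most
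$$2^N(e^r\rho)^{N'}\leqslant(4e^r\rho)^{N/2}\leqslant p^{rnD/16}.$$
There are at most $M^{rn}2^{M^r}\leqslant(2M)^{rn}$ patterns. A union bound gives failure probability at most $(2p^{D/32})^{rn}\leqslant2^{-rn}$. ∎

### C. From Few Responses to Few Classes

In this subsection we fix $h$ and a scheme of load $\tau$ that succeeds with $q$ responses.

**Lemma 4.** *There are $q$ servers whose vectors $\mathbf y_1,\dots,\mathbf y_q$ have an accurate sum, and vectors $\boldsymbol\theta_v\in[0,2D/q]^q$, such that the profiles $\mathbf f_v=(\mathbf y_1[v],\dots,\mathbf y_q[v])$ satisfy*
$$\mathbb E_{\boldsymbol\sigma}\max_v\big|\langle\boldsymbol\sigma,\mathbf f_v-\boldsymbol\theta_v\rangle\big|\leqslant8\epsilon kD .$$

*Proof.* Choose a uniformly random sequence of $2q$ distinct servers $j_1,\dots,j_q,j'_1,\dots,j'_q$, independently of $\boldsymbol\sigma$. Put $\mathbf f_v(t)=\mathbf w_{j_t}[v]$ and $\mathbf f'_v(t)=\mathbf w_{j'_t}[v]$, and define
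$$Z=\max_v|\langle\boldsymbol\sigma,\mathbf f_v-\mathbf f'_v\rangle|,\qquad\bar Z=\mathbb E_{\boldsymbol\sigma}[Z].$$
For fixed $\boldsymbol\sigma$, the servers entering with a plus sign form a uniform $q$-subset, and so do those entering with a minus sign. If both sets give accurate sums, then $Z\leqslant2\epsilon kD$ by (4). Hence $\Pr[Z>2\epsilon kD]\leqslant0.02$.

By Fact 4 and the Paley–Zygmund inequality, $\Pr_{\boldsymbol\sigma}[Z>\bar Z/4]\geqslant9/32>1/4$ whenever $\bar Z>0$. It follows that $\Pr[\bar Z>8\epsilon kD]\leqslant0.08$.

Let $\mathcal E$ be the event that $\bar Z\leqslant8\epsilon kD$ and that both $\mathcal I=\{j_t\}$ and $\mathcal I'=\{j'_t\}$ give accurate sums. Then $\Pr[\mathcal E]\geqslant0.9$. Fix the sequence $(j_t)$ and the set $\mathcal I'$ so that $\mathcal E$ has probability at least $0.9$ over the uniformly random ordering of $\mathcal I'$. In particular, both sets give accurate sums.

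Take $\mathbf y_t=\mathbf w_{j_t}$ and $\boldsymbol\theta_v=\mathbb E[\mathbf f'_v\mid\mathcal E]$. By nonnegativity and (4),
$$0\leqslant\boldsymbol\theta_v(t)\leqslant\frac{\mathbf w_{\mathcal I'}[v]}{0.9\,q}\leqslant\frac{2D}{q}.$$
Since $\bar Z$ is a convex function of $(\mathbf f'_v)_v$, Jensen's inequality gives the claim. ∎

**Lemma 5.** *Each layer can be partitioned into at most $\exp\big((8000\,C_0\epsilon k)^2pq\big)$ classes so that the following holds. There are vectors $\boldsymbol\gamma_v\in\mathbb R^q_{\geqslant0}$, depending only on the class of $v$, such that for every layer $V_l$:*

*(a) for each $t$, at most $2\tau$ bins $v\in V_l$ have $\boldsymbol\gamma_v(t)>0$;*

*(b) for each $t$, $\sum_{v\in V_l}\boldsymbol\gamma_v(t)\leqslant2\|\mathbf y_t\|_1$;*

*(c) $\sum_{v\in V_l}\sum_t(\mathbf f_v(t)-\boldsymbol\gamma_v(t))_+\leqslant0.012N$.*

*Proof.* Let $\eta=10^{-3}$, $\Gamma=8\epsilon kD$ and $a=\eta D/\sqrt{pq}$. Apply Fact 5 to the vectors $\mathbf g_v=\mathbf f_v-\boldsymbol\theta_v$ for $v\in V_l$, and assign each bin to one translate containing its vector. This gives the stated number of classes. Since $C_0\Gamma\leqslant\eta D$ by (3), bins $v,v'$ in the same class satisfy
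$$\mathbf g_v-\mathbf g_{v'}\in2\eta DB_1+2aB_2.\tag{5}$$

Let $\boldsymbol\gamma_v(t)$ be the median of $\mathbf f_{v'}(t)$ over the bins $v'$ in the class of $v$. The vector $\mathbf y_t$ gives positive weight to at most $\tau$ bins of $V_l$, and these weights sum to $\|\mathbf y_t\|_1$. Summing (2) over the bins proves (a) and (b).

Let $s_v$ be the size of the support of $\mathbf f_v$. Its average over $V_l$ is at most $q\tau/n=pq$. The quantity $(\mathbf f_v(t)-\mathbf f_{v'}(t))_+$ vanishes outside that support, and is at most $|\mathbf g_v(t)-\mathbf g_{v'}(t)|+2D/q$ inside it. By (5) and Cauchy–Schwarz, for $v'$ in the class of $v$,
$$\sum_t(\mathbf f_v(t)-\mathbf f_{v'}(t))_+\leqslant2\eta D+2a\sqrt{s_v}+2Ds_v/q .$$
By (1), replacing $\mathbf f_{v'}$ with $\boldsymbol\gamma_v$ at most doubles this bound. Summing over $v\in V_l$ and using concavity of the square root, the left side of (c) is at most
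$$2n\big(2\eta D+2a\sqrt{pq}+2pD\big)\leqslant12\eta N.\qquad∎$$

### D. The Lower Bound

**Proposition 2.** *There is an absolute constant $c_1>0$ such that, under (3), with probability at least $1-10Dk^2/n-2^{-rn}$ over $h$,*
$$q^\star(\mathbf A,\tau,\epsilon)\geqslant\frac{c_1}{p\,k^2\epsilon^2}\cdot\min\Big\{D\log\frac1p,\ \frac{\log n}{r}\Big\}.$$

*Proof.* Fix $h$ satisfying the conclusions of Lemmas 2 and 3, and consider any scheme that succeeds with $q$ responses. Take $\mathbf y_t$ and $\boldsymbol\gamma_v$ from Lemmas 4 and 5, and put $\mathbf y=\sum_t\mathbf y_t$. On $\mathbb N_n^r$ define
$$\Psi(u_1,\dots,u_r)=\sum_{t=1}^q\mathrm{med}\big(\boldsymbol\gamma_{(1,u_1)}(t),\dots,\boldsymbol\gamma_{(r,u_r)}(t)\big),\qquad\mathcal Q=\{\Psi\geqslant1/4\}.$$
Membership in $\mathcal Q$ depends only on the classes of the $r$ bins.

*Most rows land in $\mathcal Q$.* By (1), for every row $i$,
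$$\big(\mathbf y(i)-\Psi(h(i))\big)_+\leqslant\frac2r\sum_{l=1}^r\sum_t\big(\mathbf y_t(i)-\boldsymbol\gamma_{(l,h_l(i))}(t)\big)_+ .$$
For nonnegative numbers, $\sum_i(x_i-\gamma)_+\leqslant(\sum_ix_i-\gamma)_+$. We apply this to the rows of each bin and use Lemma 5(c):
$$\sum_i\big(\mathbf y(i)-\Psi(h(i))\big)_+\leqslant\frac2r\sum_l\sum_{v\in V_l}\sum_t(\mathbf f_v(t)-\boldsymbol\gamma_v(t))_+\leqslant0.024N .$$
Thus fewer than $0.1N$ rows have $\mathbf y(i)-\Psi(h(i))>1/4$. Since $\mathbf y$ is accurate, at least $0.8N$ rows have $\mathbf y(i)\geqslant1/2$. Hence $h(i)\in\mathcal Q$ for at least $0.7N$ rows.

*The set $\mathcal Q$ has small density.* Let $u_1,\dots,u_r$ be independent and uniform on $\mathbb N_n$. Fix $t$ and put $X_l=\boldsymbol\gamma_{(l,u_l)}(t)$. By Lemma 5(a) and (b),
$$\Pr[X_l>0]\leqslant2p,\qquad\mathbb E[X_l]\leqslant2\|\mathbf y_t\|_1/n.$$
The median of $X_1,\dots,X_r$ equals $\min_{l\in\mathcal J}X_l$ for some set $\mathcal J$ of size $r/2+1$. For a fixed $\mathcal J$, this minimum is at most its first variable times the indicator that the other $r/2$ are positive. Its expectation is therefore at most $(2\|\mathbf y_t\|_1/n)(2p)^{r/2}$.

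There are at most $2^r$ sets $\mathcal J$, and $\sum_t\|\mathbf y_t\|_1=\sum_{v\in V_1}\mathbf y[v]\leqslant2N$ by (4). Consequently,
$$\mathbb E[\Psi]\leqslant2^r\cdot4D\,(2p)^{r/2}=\rho/4 .$$
By Markov's inequality, $\mathcal Q$ has density at most $\rho$.

*Conclusion.* By Lemma 3, $\mathcal Q$ is not an $M$-pattern, so some layer has at least $M+1$ classes. Lemma 5 then gives
$$(8000\,C_0\epsilon k)^2pq\geqslant\log(M+1)\geqslant\min\Big\{\frac D{32}\log\frac1p,\ \frac{\log n}r\Big\}.\qquad∎$$

Theorem 1 follows from Propositions 1 and 2 by taking $r$ and $k$ of order $\lambda$. Appendix B verifies the parameters.

### E. Random Regular Graphs

Let $G$ be the random bipartite multigraph with $n$ vertices on each side and edges $(h_1(i),h_2(i))$ for $i\in\mathbb N_{nD}$. This is the $D$-regular configuration model. Let $\mathbf A_G$ be its signed incidence matrix. An accurate vector for $\mathbf A_G$ is exactly a $(1\pm\epsilon)$ spectral approximation of $G$ by a reweighted subgraph.

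**Theorem 2.** *Let $\epsilon\leqslant10^{-4}/C_0$, $1\leqslant\tau\leqslant2^{-64}n$ and $1\leqslant D\leqslant\min\{(n/\tau)^{1/4},1/(80\epsilon^2)\}$. With probability $1-O(n^{-3/4})$ over $G$,*
$$q^\star(\mathbf A_G,\tau,\epsilon)=\Theta\Big(\frac n{\tau\epsilon^2}\cdot\min\{\log n,\ D\log(n/\tau)\}\Big).$$

*Proof.* For $r=2$ and $k=1$, the matrix of Subsection III-B is obtained from $\mathbf A_G$ by changing the signs of some columns and duplicating every column. The two matrices have the same column space, and (3) holds. Proposition 2 gives the lower bound.

Proposition 1 gives the upper bound with $\log n$. For the other term, cut the edges arbitrarily into $K=\lceil nD/\tau\rceil$ blocks of at most $\tau$ edges. Give each server a uniformly random block with weight $K/q$. By Chernoff's bound, $q=O(K\log K/\epsilon^2)$ draws put every edge weight in $[1-\epsilon,1+\epsilon]$ with probability $0.99$. Since $\log K=O(\log(n/\tau))$, Lemma 1 completes the proof. ∎

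By Lemma 1, this lower bound also holds for sums of independent samples from any one distribution on weighted subgraphs with at most $\tau$ edges. On these graphs, no such distribution improves by more than a constant on the better of independent edge sampling and uniform replication of an arbitrary partition.

### F. The Value of Decoding

**Proposition 3.** *Let $\tau\leqslant d$ and $\epsilon\in(0,1)$. For every $\mathbf A$, a $(1\pm\epsilon)$ subspace embedding can be obtained with probability $0.99$ from $q$ random responses out of any $m\geqslant2q$ servers, with:*

*(a) $q=O\big(\frac d{\tau\epsilon^2}\log\frac{ed}{\tau\epsilon}\big)$, if each server stores at most $\tau$ rescaled rows and the central server discards repeated blocks;*

*(b) $q=O\big(\frac d{\tau\epsilon^2}\big)$, if each server stores $\tau$ linear combinations of rows and the central server adds all responses.*

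*Proof.* For (a), give each server a uniformly random one of the $K=O(d/(\tau\epsilon^2))$ vectors of Lemma 6 in Appendix A, following [9]. After $\lceil K\log(100K)\rceil$ draws, all of them have appeared with probability at least $0.99$. Their sum is accurate.

For (b), give server $j$ the matrix $\mathbf S_j\mathbf A$, where $\mathbf S_j\in\mathbb R^{\tau\times N}$ has independent $\mathcal N(0,1/(q\tau))$ entries. The responses form a Gaussian sketch with $q\tau$ rows. Such a sketch is an embedding with probability $0.99$ once $q\tau$ is a sufficiently large multiple of $d/\epsilon^2$ [25].

In both cases, fix the assignment by averaging, as in Lemma 1. ∎

For example, let $d/\tau=1/\epsilon$ and $d\geqslant(e/\epsilon)^{1/\epsilon^2}$, with $\epsilon$ small. Then $\lambda\leqslant3$, and Theorem 1 gives $q^\star=\Theta(\epsilon^{-5}\log(1/\epsilon))$. Discarding duplicates needs only $O(\epsilon^{-3}\log(1/\epsilon))$ responses, and mixing rows needs only $O(\epsilon^{-3})$.

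## IV. Conclusion and Future Work

We bounded the number of responses needed for a subspace embedding when servers store at most $d$ rescaled rows and their responses are added. Up to the factor $\lambda^3$, one of two designs is optimal in the worst case: independent leverage score sampling, or uniform replication of a suitably partitioned sparsifier.

Two questions remain. First, our bounds differ by $O(\lambda^3)$, which can be unbounded when $\tau$ is close to $d$. Second, Lemmas 4 and 5 use nonnegative weights, so our result does not cover gradient codes whose servers subtract partial gradients. We did not optimize the constants, and we make no claim about the time needed to construct the second design.

## Appendix A. Proof of Proposition 1

We may assume that $\mathbf A$ has full column rank and no zero rows.

**Lemma 6.** *For $\tau\leqslant d$ and $\epsilon\in(0,1)$, there are $K=O(d/(\tau\epsilon^2))$ nonnegative $\tau$-sparse vectors $\mathbf z_1,\dots,\mathbf z_K$ whose sum $\mathbf z$ is $(\epsilon/4)$-accurate, and which satisfy $\mathbf H(\mathbf z_b)\preceq4\epsilon^2\mathbf H(\mathbf z)$ for all $b$.*

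*Proof.* Take an $(\epsilon/4)$-accurate $\mathbf z$ from Fact 2. On its support put $\mathbf u_i=\sqrt{\mathbf z(i)}\,\mathbf H(\mathbf z)^{-1/2}\mathbf A_{(i)}^\top$, so that $\sum_i\mathbf u_i\mathbf u_i^\top=\mathbf I_d$.

Replace $\mathbf u_i$ by $n_i=\lceil\|\mathbf u_i\|_2^2/\epsilon^2\rceil$ copies of $\mathbf u_i/\sqrt{n_i}$. Each copy represents weight $\mathbf z(i)/n_i$ on row $i$. There are $O(d/\epsilon^2)$ copies in total, each of squared norm at most $\epsilon^2$.

Fact 3 partitions the copies into $R=\lceil\epsilon^{-2}\rceil$ parts of norm at most $4\epsilon^2$. Cut each part into as few blocks of at most $\tau$ copies as possible. This produces $O(d/(\tau\epsilon^2))+R=O(d/(\tau\epsilon^2))$ blocks. Let $\mathbf z_b$ be the weight vector represented by block $b$. ∎

*Proof of Proposition 1.* For the first bound, give each server $\tau$ independent samples as in Fact 1, with $s=q\tau$, and apply Lemma 1.

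For the second bound, give each server $(K/q)\mathbf z_b$ for a uniformly random $b$. Put $\mu=q/K$, and write the number of times block $b$ occurs in $q$ draws as $\mu(1+\xi_b)$. The resulting weight vector is $\mathbf w=\sum_b(1+\xi_b)\mathbf z_b$.

Suppose $\mathbf x^\top\mathbf H(\mathbf z)\mathbf x=1$. The numbers $\mathbf x^\top\mathbf H(\mathbf z_b)\mathbf x$ lie in $[0,4\epsilon^2]$ and sum to one. Therefore
$$|\mathbf x^\top\mathbf H(\mathbf w)\mathbf x-1|\leqslant\frac\epsilon4+Y,\qquad Y=4\epsilon^2\sum_b\big(|\xi_b|-\epsilon/4\big)_+ ,$$
where $Y$ does not depend on $\mathbf x$. For $y\geqslant\epsilon/4$, Chernoff's bound gives
$$\Pr[|\xi_b|\geqslant y]\leqslant2e^{-\mu y^2/(2+y)}\leqslant2e^{-\mu\epsilon y/9}.$$
Integrating over $y\geqslant\epsilon/4$ yields
$$\mathbb E[Y]\leqslant4\epsilon^2K\cdot\frac{18}{\mu\epsilon}\,e^{-\mu\epsilon^2/36}.$$

Take $q=\lceil C_1KL/\epsilon^2\rceil$ with $C_1\geqslant36$. Since $\epsilon^2K=O(e^L)$, we get $\mathbb E[Y]=O(\epsilon/C_1)$, which is at most $\epsilon/400$ for a large absolute $C_1$. Hence $Y\leqslant\epsilon/4$ with probability at least $0.99$.

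On that event, $\mathbf H(\mathbf w)$ is within a factor $1\pm\epsilon/2$ of $\mathbf H(\mathbf z)$, and so within a factor $1\pm\epsilon$ of $\mathbf H$. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound put $T=\Lambda/L$, so that $1\leqslant T\leqslant\min\{\log(ed),\epsilon^{-2}\}$. Choose
$$r=8\lceil\lambda\rceil,\qquad k=2^{66}r,\qquad D=\big\lceil T/(160k)\big\rceil ,$$
and let $n$ be the largest multiple of $k^2$ not exceeding $2^{65}d$.

Both $r$ and $k$ are $\Theta(\lambda)$, and $\lambda\leqslant1+\log T$. For $d\geqslant d_0$ we therefore have $n\geqslant2^{64}d$. The matrix of Subsection III-B has $2rn/k\leqslant d$ columns. We check the four conditions in (3):

- We have $p=\tau/n\leqslant2^{-64}\tau/d$. In particular, $p\leqslant2^{-64}$ and $\log(1/p)\geqslant L$.
- We have $D\leqslant T\leqslant e^{L\lambda}\leqslant p^{-r/8}$.
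- Since $k=O(\log(e/\epsilon))$, we have $\epsilon k\leqslant10^{-4}/C_0$ for $\epsilon\leqslant\epsilon_0$.
- We have $\epsilon^2kD\leqslant\epsilon^2T/160+\epsilon^2k\leqslant1/80$.

Moreover $Dk^2=O(\log^3d)$, so the probability in Proposition 2 is positive for $d\geqslant d_0$. Some choice of $h$ thus satisfies
$$q^\star(\mathbf A,\tau,\epsilon)\geqslant\frac{c_1d}{\tau k^2\epsilon^2}\cdot\min\Big\{\frac{\Lambda}{160k},\ \frac{\log(ed)}r\Big\}\geqslant\frac{c}{\lambda^3}\cdot\frac{d\,\Lambda}{\tau\epsilon^2}.$$

Finally, replace the columns of $\mathbf A$ by a basis of their span, and take a direct sum with an identity matrix to reach rank $d$. A successful scheme for the enlarged matrix restricts to a successful scheme for $\mathbf A$. The bound therefore holds for a full-rank matrix with exactly $d$ columns. ∎

## References

[1] N. Charalambides, M. Pilanci, and A. O. Hero III, "Gradient coding with iterative block leverage score sampling," arXiv:2308.03096.

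[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[3] N. Charalambides and A. Mazumdar, "Approximate distributed coded computing: Polynomial codes and randomized sketching," arXiv:2605.16744.

[4] N. Raviv, I. Tamo, R. Tandon, and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," *IEEE Trans. Inf. Theory*, 2020.

[5] Z. Charles, D. Papailiopoulos, and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771.

[6] R. Bitar, M. Wootters, and S. El Rouayheb, "Stochastic gradient coding for straggler mitigation in distributed learning," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[7] M. Glasgow and M. Wootters, "Approximate gradient coding with optimal decoding," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[8] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514.

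[9] S. Li, S. M. Mousavi Kalan, A. S. Avestimehr, and M. Soltanolkotabi, "Near-optimal straggler mitigation for distributed gradient methods," *IPDPS Workshops*, 2018.

[10] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[11] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[12] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[13] N. Srivastava and L. Trevisan, "An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification," arXiv:1707.06364.

[14] W. S. Fung and N. J. A. Harvey, "Graph sparsification by edge-connectivity and random spanning trees," arXiv:1005.0265.

[15] R. Kyng and Z. Song, "A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees," arXiv:1810.08345.

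[16] A. Basu, P. K. Kothari, Y. P. Liu, and R. Meka, "Sparsifying sums of positive semidefinite matrices," arXiv:2508.08169.

[17] D. Needell and J. A. Tropp, "Paved with good intentions: Analysis of a randomized block Kaczmarz method," *Linear Algebra Appl.*, 2014.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[19] M. Martínez Aguilar and L. Grigori, "Block leverage score homogenizers for parallel, optimal-dimension subspace embeddings," arXiv:2612.18422.

[20] C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan, "Optimal lower bounds for sketching graph cuts," arXiv:1712.10261.

[21] Á. Backhausz and B. Szegedy, "On large girth regular graphs and random processes on trees," arXiv:1406.4420.

[22] R. Latała and K. Oleszkiewicz, "On the best constant in the Khinchin–Kahane inequality," *Studia Math.*, 1994.

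[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[24] W. Bednorz and R. Latała, "On the boundedness of Bernoulli processes," *Ann. of Math.*, 2014.

[25] D. P. Woodruff, "Sketching as a tool for numerical linear algebra," *Found. Trends Theor. Comput. Sci.*, 2014.
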